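# Decay of mutual information implies a gapped parent Hamiltonian for translationally symmetric states in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning quantum many-body data rely on the expectation that a state with short-range correlations is fixed by its local reduced density matrices. Existing proofs cover few-body observables, or assume in addition a gapped Hamiltonian or a Markov property. We prove the full statement for translationally symmetric states on the square lattice. The only other assumption is that the mutual information between a rectangle and everything beyond a thin collar decays rapidly. Every such state is the only zero-energy state of an almost local, frustration-free Hamiltonian with a spectral gap. The energy of any other state near a square bounds its squared trace distance from the given state on that square. The gap and the locality depend only on the decay profile and the local dimension. This is a two-dimensional converse to the exponential clustering theorem. For zero correlation length the Hamiltonian has finite range, and $O(1/\epsilon^2)$ shots of random Pauli measurements determine an $n$-qubit window to trace-norm error $\epsilon$, independently of $n$. Without translation symmetry, the existence of a gapped parent Hamiltonian fails even for zero correlation length.

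## I. Introduction

Quantum experiments access large systems mainly through local measurements. Classical shadows turn such measurements into estimates of reduced density matrices [2], and learning algorithms turn those estimates into predictions [3]. Such a scheme can succeed only if local data determine the quantity of interest.

Chinzei et al. [1] derived this property from the exponential clustering property (ECP) when the target is a low-degree polynomial in few-body expectation values. For translationally symmetric data, their geometrically local quantum kernel needs a number of samples independent of the system size. The cost grows superexponentially with the weight and degree of the target. Their analysis therefore does not reach long Pauli strings, fidelities or entropies of large regions. This leaves open whether clustering and translation symmetry make the *whole state* a stable function of its local marginals.

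The standard certificate for such stability is a gapped parent Hamiltonian [5]. A gap implies clustering [4], so what is needed is the converse. In one dimension, injective matrix product states have gapped parent Hamiltonians [6], and clustering states are close to matrix product states [7]. In two dimensions, Kim, Lin, Ranard and Shi [9] constructed a gapped parent Hamiltonian from the two axioms of the entanglement bootstrap [8]. Axiom A0 says that a mutual information vanishes, and axiom A1 says that a conditional mutual information vanishes. Both must hold exactly, and A1 is a Markov condition that goes beyond the decay of correlations.

In this paper, we show that translation symmetry removes the need for a Markov condition, and that the mutual information need only decay (Table I). We obtain a gapped parent Hamiltonian together with a finite-volume inequality that converts local energy into trace distance. This inequality gives full tomography from single-qubit measurements.

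**Table I.** Relations between clustering, gaps and local data.

| Work | Assumption | Conclusion |
|---|---|---|
| [1] | ECP | Local marginals determine few-body, low-degree polynomials |
| [6] | Injective matrix product state, $D=1$ | Gapped parent Hamiltonian |
| [9] | Exact A0 and exact A1, $D=2$ | Commuting parent Hamiltonian |
| [10] | Spectral gap, $D=2$ | Decay of mutual information |
| This work | Decay of mutual information and translation symmetry, $D=2$ | Gapped parent Hamiltonian; local marginals determine the state |

## II. Results

### A. Problem: learning beyond few-body polynomials

Place a $d$-level system on each site of $\mathbb Z^2$. A state $\omega$ is a consistent family of density matrices $\omega_A$ on the finite sets $A$, and $\omega(O)$ is the expectation value of $O$. We want to bound $\|\sigma_A-\omega_A\|_1$ on a large square $A$, for an arbitrary second state $\sigma$, using only local expectation values of $\sigma$. Such a bound controls every observable on $A$, whatever its weight.

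### B. Clustering of mutual information

Let $A^{+t}$ be the set of sites within sup-norm distance $t$ of $A$, and let $S$ be the von Neumann entropy. Define

$$J(A,t)=S(A)+S(A^{+t})-S(A^{+t}\setminus A).$$

This is the mutual information between $A$ and a system that purifies $A^{+t}$. For a pure state on a finite lattice, it is the mutual information between $A$ and the complement of $A^{+t}$. We call a function *rapidly decaying* if it is $O(r^{-p})$ for every $p$.

**Definition 1.** Let $0<\theta\le1$ and let $f$ be rapidly decaying. The class $\mathcal C=\mathcal C(d,\theta,f)$ consists of the translationally symmetric states such that

$$J(A,t)\le f(t)$$

for every integer $t\ge1$ and every rectangle $A$ with sides at most $t^{1+\theta}$. The class has *zero correlation length* if $f(t)=0$ for all $t\ge t_0$.

The usual bound $J(A,t)\le\mathrm{poly}(|A|)\,e^{-t/\xi}$ implies this condition. Superpolynomial decay with a polynomial prefactor is known to hold throughout a gapped phase once it holds at one point [12]. Definition 1 involves fewer regions and a slower rate than the ECP. However, mutual information is a more demanding measure of correlation than covariance, because of quantum data hiding [7].

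### C. Parent Hamiltonian for translationally symmetric states

**Theorem 1.** For every $(d,\theta,f)$ there are a constant $C$ and a rapidly decaying function $\nu$ with the following property. For every $\omega\in\mathcal C$ there is an operator $0\le h\le1$, with translates $h_x$, such that:

(a) $\omega(h)=0$, and for every $r$ the operator $h$ is within $\nu(r)$ in norm of an operator supported on $[-r,r]^2$.

(b) For every state $\sigma$ and every square $A$ of side $L$,

$$\|\sigma_A-\omega_A\|_1^2\le C\sum_{x\in A^{+5L}}\sigma(h_x)+\nu(L).\tag{1}$$

(c) The state $\omega$ is the only zero-energy state of $H=\sum_xh_x$. The gap above it is at least $4/C$: for every local operator $O$ with $\omega(O)=0$,

$$\omega(O^\dagger[H,O])\ge\frac4C\,\omega(O^\dagger O).\tag{2}$$

(d) If the class has zero correlation length, $h$ can be taken to be the projector onto the kernel of $\omega_B$, for a square $B$ that depends only on the class.

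Inequality (1) assumes neither symmetry nor clustering of $\sigma$. It is a quantitative form of local topological order [14]: low energy near $A$ fixes the state on $A$, whatever happens farther away. Tails in $h$ are to be expected, since some states with exponentially decaying correlations have no gapped parent Hamiltonian of finite range [13].

The theorem also gives information about states that are already gapped. We use the collar and amplification propositions of Ref. [10], Secs. 9 and 10, as restated in Ref. [11], Sec. 3.1. Consider Hamiltonians on finite induced subgraphs $\Lambda\subset\mathbb Z^2$ with unique ground states, and fix bounds on the local dimension, range, interaction strength and gap. For every $p$ and all sufficiently large $u$, those propositions give

$$I(A\cap\Lambda:E)\le C_pu^{-p}$$

whenever the rectangle $A$ has sides at most $u$ and $E\subseteq\Lambda$ lies at distance greater than $u^{1-10^{-6}}$ from $A$. The constants and thresholds are uniform in $\Lambda$ and in the Hamiltonian. Taking $u=t^{1+\theta}$ with $\theta=10^{-6}$ gives the bound in Definition 1, which passes to limits.

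**Corollary 1.** Every translationally symmetric thermodynamic limit of such ground states has a frustration-free parent Hamiltonian satisfying Theorem 1(a)–(c).

The original Hamiltonian may be frustrated and need not have local topological order. No other result of this paper uses Refs. [10, 11].

### D. Resource estimation for full tomography

**Theorem 2.** Let $d=2$, let $\omega\in\mathcal C$ be unknown, and let $A$ be a square of $n$ qubits. Measure each qubit of $T$ copies of $\omega_A$ in a random Pauli basis. For $\epsilon,\delta\in(0,1)$, the outcomes determine an estimate $\hat\rho$ with $\|\hat\rho-\omega_A\|_1\le\epsilon$, with probability at least $1-\delta$, where:

(a) $T=O(\log(2/\delta)/\epsilon^2)$, independently of $n$, if the class has zero correlation length.

(b) For fixed $\epsilon$ and $\delta$, $T=\exp(n^{o(1)})$ in general, and $T=\exp(\mathrm{polylog}\,n)$ if $f$ decays at least as a stretched exponential.

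The same shots therefore predict all Pauli strings on $A$, the fidelity with any pure state, and every other function that is Lipschitz in trace norm. The theorem concerns the number of shots. We do not claim that the classical post-processing is efficient.

### E. General states

Translation symmetry cannot be omitted from Theorem 1.

**Proposition 1.** There are a constant $t_0$ and a qubit state $\omega$ on $\mathbb Z^2$, with $J(A,t)=0$ for all finite $A$ and all $t\ge t_0$, that has the following two properties.

(a) For every $\zeta$, another such state agrees with $\omega$ on all $\zeta\times\zeta$ squares and is orthogonal to it on some finite region.

(b) No Hamiltonian with uniformly bounded, uniformly almost local terms satisfies (2) for $\omega$ with a finite $C$.

## III. Discussion

For translationally symmetric states in two dimensions, decay of mutual information is enough to make the state a gapped ground state that local data determine. Ref. [10] gives the opposite implication for finite-range Hamiltonians. The locality principle of Ref. [1] thus extends from few-body polynomials to the entire state. Proposition 1 shows that, for such targets, translation symmetry affects whether local learning is possible at all.

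Several questions remain. Our constants are uniform but very large, and we do not know how the best gap depends on the correlation length. We have not treated the covariance ECP alone. In three dimensions the conditional mutual information that we bound by a constant can be expected to grow with the side of a box, so the proof does not carry over.

## IV. Methods

### A. Notation and entropy inequalities

Logarithms are natural, and juxtaposition of disjoint regions denotes their union. The constant $C$ and the rapidly decaying function $\nu$ may change from line to line. They depend only on $(d,\theta,f)$, as do all thresholds and $o(1)$ terms. Every $\nu$ is built from $f$ and from exponentials by sums, tail sums, positive powers, polynomial factors and substitutions $r\mapsto cr^{c'}$. Hence every $\nu$ can be taken to be a stretched exponential if $f$ is bounded by one.

We use strong subadditivity (SSA) [22] and the equivalent weak monotonicity $S(A|B)+S(A|E)\ge0$. For a rectangle $A$ with sides at most $t^{1+\theta}$, and finite sets $B,E$ disjoint from $A$, they give

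$$\begin{aligned}S(A|B)&\le-S(A)+f(t)&&\text{if }B\supseteq A^{+t}\setminus A,\\ S(A|E)&\ge S(A)-f(t)&&\text{if }E\cap A^{+t}=\emptyset.\end{aligned}\tag{3}$$

We also use the Alicki–Fannes inequality [23]. If two states are within $\eta\le1/2$ in trace norm, their values of $S(A|B)$ differ by $O(\eta\log\dim A+\eta\log(1/\eta))$, whatever the dimension of $B$.

### B. Intuitive mechanism for Theorem 1

Each rectangle has a projective *test* that $\omega$ passes with high probability. Any state that passes it looks like $\omega$ on the rectangle. We must show that passing small tests forces a state to pass large ones.

First, the entropy of a rectangle is linear in its sides up to a bounded remainder. The conditional mutual information across a rectangle is therefore bounded, and translation symmetry prevents it from concentrating in one column. We can then cross the rectangle in a bounded number of nearly Markovian steps. This shows that the tests of two overlapping halves control the test of their union, with a large constant.

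Iterating a large constant over all scales would give no gap. We reduce it to $1+R^{-c}$ at scale $R$ by averaging over nested tests. These factors have a finite product over the scales, which gives (1).

# Supplementary Information

## S1. Related works

### A. Parent Hamiltonians

The closest result is Ref. [9], which requires exact A0 and A1 but no translation symmetry. Kato and Ogata [15] give an infinite-volume formulation, and Kim, Kitaev and Ranard [16] study phases starting from a local extendibility axiom. For tensor networks, a gap follows from locality assumptions on the boundary states [17]. We assume no condition of these kinds.

Kitaev [21] and Ref. [10] rewrite a Hamiltonian as a sum of almost local terms that annihilate its ground state. Those constructions start from a gap, which here is the conclusion.

### B. Origins of the techniques

Kim [18] used weak monotonicity to bound conditional mutual information by local data, and used that bound to compare states with equal marginals. Step (iii) of Lemma 3 is a variant of his argument for the case in which the bound is finite but not small. Concavity of the entropy under translation symmetry is a standard consequence of SSA.

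Proving a gap by doubling overlapping rectangles with summable losses is a method from classical spin dynamics, adapted to frustration-free Hamiltonians in Ref. [20]. Theorem 1 is also analogous to the theorem that weak mixing implies strong mixing for two-dimensional Gibbs measures [19], in which a finite-range interaction is given.

## S2. Area law with bounded remainder

Fix $\omega\in\mathcal C$, and let $s(a,b)$ be the entropy of a rectangle of width $a$ and height $b$.

**Lemma 1.** There are $\alpha,\beta\ge0$, depending on $\omega$, and $\gamma\ge1$, depending only on the class, such that $\Gamma(a,b)=s(a,b)-\alpha a-\beta b$ satisfies

$$|\Gamma(a,b)|\le\gamma\qquad\text{whenever }\max(a,b)\le\min(a,b)^{1+\theta}.$$

*Proof.* **(i) Lower bound.** By SSA and translation symmetry, $s$ is concave in each variable. Thus $\alpha_b=\lim_{a\to\infty}s(a,b)/a$ exists, and $s(a+1,b)-s(a,b)\ge\alpha_b$. The sequence $\alpha_b$ is concave and nonnegative, hence nondecreasing. Define $\beta_a$ symmetrically, and put $\gamma_t=t\alpha_t+t\beta_t-s(t,t)$. Adding columns and then rows to a square gives

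$$s(a,b)\ge a\alpha_t+b\beta_t-\gamma_t\qquad(a,b\ge t).\tag{S1}$$

**(ii) Upper bound.** Let $t\le a,b\le t^{1+\theta}$. Take an array of $a\times b$ cells indexed by $(i,j)\in\{1,\dots,2k+1\}^2$. Let $B$ consist of the cells with both indices even, $A$ of those with only $j$ even, and $E$ of those with only $i$ even. Then $AB$ is a union of $k$ rows and $BE$ is a union of $k$ columns. Weak monotonicity and subadditivity give

$$S(A)+S(E)\le S(AB)+S(BE)\le k\,s((2k+1)a,b)+k\,s(a,(2k+1)b).$$

Each of $A$ and $E$ consists of $k(k+1)$ cells separated by gaps of width at least $t$. By (3), each has entropy at least $k(k+1)[s(a,b)-f(t)]$. Dividing by $2k^2$ and letting $k\to\infty$ yields

$$s(a,b)\le a\alpha_b+b\beta_a+f(t).\tag{S2}$$

In particular, $\gamma_t\ge-f(t)$.

**(iii) Convergence of the slopes.** Take $t$ large enough that $f(t)\le1$ and $a=\lfloor t^{1+\theta}\rfloor\ge3t$. Consider a rectangle of height $3t$ and width $\ell=k(a+t)+t$. Inside it, form a ladder from the top and bottom rails of height $t$ and from $k+1$ vertical $t\times3t$ bars separated by gaps of width $a$.

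The ladder leaves $k$ holes of size $a\times t$ and contains the width-$t$ collar of each. Rails and bars overlap in $2(k+1)$ separated $t\times t$ squares. Apply SSA to the rails and bars, and apply (3) to the overlaps and the holes:

$$s(\ell,3t)\le2s(\ell,t)+(k+1)s(t,3t)-2(k+1)[s(t,t)-f(t)]-k[s(a,t)-f(t)].$$

Dividing by $k$ and letting $k\to\infty$ gives

$$(a+t)\alpha_{3t}\le2(a+t)\alpha_t+s(t,3t)-2s(t,t)-s(a,t)+3.$$

Insert $s(t,3t)\le t\alpha_{3t}+3t\beta_t+1$ from (S2), and $s(a,t)\ge s(t,t)+(a-t)\alpha_t$. The result is

$$\alpha_{3t}-\alpha_t\le\frac{3\gamma_t+4}{a}\le\frac{3(\gamma_t+2)}{a}.\tag{S3}$$

The same bound holds for $\beta_{3t}-\beta_t$.

Now (S1), applied to the square of side $3t$, implies $\gamma_{3t}+2\le(\gamma_t+2)(1+18t/a)$. Along powers of 3 the product of these factors converges. We may start at a fixed power of 3, where $\gamma_t\le2t^2\log d$. Hence $\gamma_t\le C$ for all powers of 3.

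By (S3), the limits $\alpha=\lim\alpha_t$ and $\beta=\lim\beta_t$ exist, and they exceed $\alpha_t$ and $\beta_t$ by at most $Ct^{-1-\theta}$. For the upper bound on $\Gamma$, use (S2) with $t=\min(a,b)$. For the lower bound, use (S1) with the largest power of 3 not exceeding $\min(a,b)$. ∎

## S3. Local tests

**Lemma 2.** Let $A$ be a rectangle with sides at most $t^{1+\theta}$, and let $\eta=(2f(t))^{1/4}$. There is a projector $P_A$ supported on $A^{+t}$ such that $\omega(1-P_A)\le\eta$ and

$$\|P_A(O-\omega(O))P_A\|\le2\eta\|O\|\qquad\text{for all }O\text{ supported on }A.$$

*Proof.* Let $\psi$ purify $\omega_{A^{+t}}$ with a finite-dimensional system $E$. Pinsker's inequality gives $\|\psi_{AE}-\omega_A\otimes\psi_E\|_1\le\eta^2$.

For a vector $e$ of $E$, put $\psi_e=(1\otimes\langle e|)\psi$. Let $\Delta(e)$ be the trace norm of the difference between the marginal of $|\psi_e\rangle\langle\psi_e|$ on $A$ and $\|\psi_e\|^2\omega_A$. Call a unit vector $e$ *bad* if $\Delta(e)>\eta\|\psi_e\|^2$.

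Choose a maximal orthonormal family $\{e_i\}$ of bad vectors. Measuring $E$ contracts the trace norm, so $\sum_i\Delta(e_i)\le\eta^2$. Therefore $\sum_i\|\psi_{e_i}\|^2\le\eta$, and the family is empty if $\eta=0$.

Let $P_A$ project onto the subspace $\{\psi_e:e\perp e_i\text{ for all }i\}$. Completing $\{e_i\}$ to a basis shows that $\omega(1-P_A)\le\eta$. By maximality, every unit vector of this subspace has marginal within $\eta$ of $\omega_A$. Thus $P_A(O-\omega(O))P_A$ has numerical radius at most $\eta\|O\|$, and norm at most twice that. ∎

We choose the tests covariantly under translations. From now on $\phi$ denotes a vector of norm at most one in any representation of the lattice observables. Write

$$Q_A=1-P_A,\qquad e_A(\phi)=\|Q_A\phi\|.$$

Applying Lemma 2 to $O^\dagger O$ gives

$$\|OP_A\|\le\omega(O^\dagger O)^{1/2}+\sqrt{2\eta}\,\|O\|\qquad(O\text{ supported on }A).\tag{S4}$$

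If $\sigma$ is the state of a unit vector $\phi$, inserting $1=P_A+Q_A$ on both sides of $O-\omega(O)$ gives

$$\|\sigma_A-\omega_A\|_1\le4e_A(\phi)+2\eta.\tag{S5}$$

For a large *scale* $R$, set

$$\tau=\theta/12,\quad m=\lceil R^\tau\rceil,\quad t=\lceil R^{1-4\tau}\rceil,\quad w=m^2t,\quad v=6w,\quad z=(m+2)v.$$

Then $z=O(R^{1-\tau})$ and $t^{1+\theta}\ge R^{1+\theta/3}\ge100R$. Every rectangle with sides at most $100R$ has a test with margin $t$, and $\eta\le\nu(R)$. We write $\nu$ for $\nu(R)$. By (S4), the tests are *nested*:

$$B^{+t}\subseteq A\quad\Longrightarrow\quad\|Q_BP_A\|\le\nu\quad\text{and}\quad e_B(\phi)\le e_A(\phi)+\nu.\tag{S6}$$

The function $\Gamma$ is concave in each variable and bounded by $\gamma$ on $[t,100R]^2$. Comparing an increment with the chords on either side of it gives

$$|\Gamma(a+1,b)-\Gamma(a,b)|\le4\gamma/w\qquad(w\le a,b\le50R),\tag{S7}$$

and the same bound for increments in $b$.

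## S4. Gluing of tests

### A. Gluing with a bounded constant

**Lemma 3.** Let $R$ be large. Suppose a rectangle $Y$ with sides at most $20R$ is cut by a line into rectangles $Y_1$ and $Y_2$. Then

$$e_Y(\phi)\le C\big[e_{Y_1^{+2w}}(\phi)+e_{Y_2^{+2w}}(\phi)\big]+\nu.$$

*Proof.* Assume that the cut is vertical and that $Y_1$ is on the left. Put $q=e^{-5(6\gamma+6)}$.

**(i) Splitting into nearly Markovian steps.** Write $Y^{+w}=WXZ$, where $W$ is the part left of the cut, $X$ consists of the next $w$ columns, and $Z$ is the rest. Then $WX=Y_1^{+w}$ and $XZ\subseteq Y_2^{+w}$.

For three adjacent rectangles of height $b$ and widths $a_1,a_2,a_3$, the mutual information of the outer two given the middle one is

$$\Gamma(a_1+a_2,b)+\Gamma(a_2+a_3,b)-\Gamma(a_2,b)-\Gamma(a_1+a_2+a_3,b).\tag{S8}$$

Hence $I(W:Z|X)\le4\gamma$. Expand this quantity by the chain rule over the columns of $Z$, from left to right. By (S7), each column contributes at most $8\gamma/w\le q/2$.

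Group consecutive columns, closing a group as soon as its contribution reaches $q/2$. This produces rectangles $Z_1,\dots,Z_M$ with $M\le8\gamma/q+1$. Setting $V_i=XZ_1\cdots Z_i$ and $U_i=WV_i$, we have $I(W:Z_i|V_{i-1})\le q$.

**(ii) Two entropy bounds for $\omega$.** Fix $1\le i\le M$ and $0\le k\le4mt$. Cut $U_i^{+(k+2t)}$ into $\hat W\hat X\hat Z$ along the two vertical lines that bound $V_{i-1}$. Compared with the triple $W,V_{i-1},Z_i$, the arguments in (S8) change by $O(mt)$. By (S7), the value changes by $O(1/m)$. For large $R$, therefore,

$$I(\hat W:\hat Z|\hat X)_\omega\le2q.\tag{S9}$$

Let $\hat Z$ have size $a\times b$, so that $a>2t$. Let $D$ be the part of $\hat Z^{+t}\setminus\hat Z$ to the right of the second line. Split $\hat Z$ into its first $t$ columns $Z'$ and the remainder $Z''$.

The set $DZ'$ is the width-$t$ collar of $Z''$, so (3) gives $S(Z''|DZ')\le-s(a-t,b)+f(t)$. Conditioning $Z'$ only on the two $t\times t$ squares of $D$ above and below it gives $S(Z'|D)\le s(t,b+2t)-2s(t,t)+f(t)$. Adding these bounds and using Lemma 1, we find $S(\hat Z|D)\le-\alpha a+4\gamma+2f(t)$. Lemma 1 also gives $S(\hat Z|\hat X)\le\alpha a+2\gamma$. Thus

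$$S(\hat Z|\hat X)_\omega+S(\hat Z|D)_\omega\le6\gamma+2f(t).\tag{S10}$$

**(iii) A weak gluing inequality.** Put $U'=U_{i-1}^{+(k+3t)}$ and $V'=V_i^{+(k+3t)}$. Then $\hat W\hat X\subseteq U'$ and $\hat X\hat ZD\subseteq V'$. We claim that there is $\kappa\in(0,1/50]$, depending only on $q$, such that for large $R$

$$e_{U_i^{+k}}(\phi)\le\tfrac12\|\phi\|+\kappa^{-1}[e_{U'}(\phi)+e_{V'}(\phi)].\tag{S11}$$

Suppose not. Then some unit vector $\phi$ has $e_{U_i^{+k}}(\phi)>1/2$ and $e_{U'}(\phi),e_{V'}(\phi)\le\kappa$. Let $\chi$ be the normalization of $P_{V'}\phi$, and let $\sigma$ be its state. Since $\|\chi-\phi\|\le2\kappa$, (S5) gives

$$\|\sigma_{V'}-\omega_{V'}\|_1\le2\eta,\qquad\|\sigma_{U'}-\omega_{U'}\|_1\le12\kappa+2\eta.$$

The projector $Q=Q_{U_i^{+k}}$ is supported on $\hat W\hat X\hat Z$. It satisfies $\sigma(Q)\ge(1/2-2\kappa)^2\ge1/5$ and $\omega(Q)\le\eta$.

The region $V'$ has $O(R^2)$ sites and $\eta$ decays rapidly, so (S10) holds for $\sigma$ up to $o(1)$. Weak monotonicity then gives

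$$I(\hat W:\hat Z|\hat X)_\sigma\le S(\hat Z|\hat X)_\sigma+S(\hat Z|D)_\sigma\le6\gamma+1.$$

Introduce a classical bit $F$. With probability $q$, set $F=1$ and prepare $\sigma$. Otherwise set $F=0$ and prepare $\omega$. The chain rule and SSA give

$$\begin{aligned}I(F:\hat W\hat X\hat Z)&\le I(F:\hat W\hat X)+I(F\hat W:\hat Z|\hat X)\\&\le I(F:\hat W\hat X)+I(F:\hat X\hat Z)+I(\hat W:\hat Z|\hat XF).\end{aligned}$$

By (S9), the last term is at most $2q+q(6\gamma+1)$. Because $F$ is a single bit, the Alicki–Fannes inequality bounds each of the other two terms by $q$, once $\kappa$ is small and $R$ is large. Hence $I(F:\hat W\hat X\hat Z)\le q(6\gamma+5)$.

For a lower bound, measure $\{Q,1-Q\}$. If $\omega(Q)$ were zero, the outcome $Q$ would occur with probability at least $q/5$ and would imply $F=1$. The mutual information between $F$ and the outcome would then be at least $(q/5)\log(1/q)=q(6\gamma+6)$. This classical mutual information is uniformly continuous in $\omega(Q)$ and $\sigma(Q)$. By data processing, $I(F:\hat W\hat X\hat Z)\ge q(6\gamma+6)-o(1)$. This contradiction proves (S11).

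**(iv) Removing the additive term.** Define

$$a_{i,j}=e_{U_i^{+4tj}}(\phi),\qquad\varepsilon=e_{Y_1^{+2w}}(\phi)+e_{Y_2^{+2w}}(\phi).$$

For $0\le j<m$, apply (S11) with $k=4tj$ to the vector $Q_{U_i^{+(k+4t)}}\phi$, whose norm is $a_{i,j+1}$. All three tests in (S11) are supported in $U_i^{+(k+4t)}$. By (S6), they act on this vector as they act on $\phi$, up to $\nu$. Using (S6) again, with $(4m+1)t\le w$, we obtain

$$a_{i,j}\le\tfrac12a_{i,j+1}+\kappa^{-1}(a_{i-1,j+1}+\varepsilon)+\nu,\qquad a_{0,j+1}\le\varepsilon+\nu.$$

The quantity $b_j=\max_{1\le i\le M}(\kappa/4)^ia_{i,j}$ therefore satisfies $b_j\le\frac34b_{j+1}+\varepsilon+\nu$, and $b_m\le1$. It follows that $b_0\le(3/4)^m+4\varepsilon+4\nu$.

Finally, $e_Y(\phi)\le a_{M,0}+\nu\le(4/\kappa)^Mb_0+\nu$. Since $M$ is bounded and $(3/4)^m$ decays rapidly in $R$, the lemma follows. ∎

### B. Gluing with a constant close to one

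**Lemma 4.** Let $R$ be large. Suppose a rectangle $Y$ with sides at most $10R$ is cut by a line into rectangles $Y_1$ and $Y_2$. Then

$$e_Y(\phi)\le(1+Cm^{-1/2})\big[e_{Y_1^{+z}}(\phi)^2+e_{Y_2^{+z}}(\phi)^2\big]^{1/2}+\nu.$$

*Proof.* Again let the cut be vertical with $Y_1$ on the left. Put

$$P_i=P_{Y_1^{+iv}},\qquad g=\frac1m\sum_{i=1}^mP_i,\qquad P'=P_{Y_2^{+v}}.$$

**(i) The output of $gP'$ nearly passes the test of $Y$.** Let $\chi=P'\phi$ and fix $1\le i\le m$. Cut $Y$ into a left part $Y'$ and a right part $Y''$, at a line $iv+3w$ columns to the right of the original cut.

The test of $Y''^{+2w}$ is supported inside $Y_2^{+v}$ and away from the support of $P_i$. It commutes with $P_i$, so $e_{Y''^{+2w}}(P_i\chi)\le e_{Y''^{+2w}}(\chi)\le\nu$.

The test of $Y'^{+2w}$ is supported inside $Y_1^{+(i+1)v}$. It therefore annihilates $P_{i+1}\chi$ up to $\nu$. Lemma 3 now gives

$$e_Y(P_i\chi)\le C\|(P_i-P_{i+1})\chi\|+\nu.$$

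If $Y''$ is empty, this follows directly from (S6).

By (S6), $(P_i-P_{i+1})^2$ is within $\nu$ of $P_i-P_{i+1}$. The sum of these operators telescopes, so $\sum_{i=1}^m\|(P_i-P_{i+1})\chi\|^2\le2$. Averaging over $i$ and using the Cauchy–Schwarz inequality, we get

$$\|Q_YgP'\|\le Cm^{-1/2}.$$

**(ii) Making the error relative.** Let $\tilde Y=Y^{+(m+1)v}$. This rectangle contains the supports of $Q_Y$, $g$ and $P'$, so $\|Q_YgP'P_{\tilde Y}\|\le\nu$ by (S6). Apply Lemma 3 to $\tilde Y$ with the original cut, and then use (S6):

$$\|Q_YgP'\phi\|\le Cm^{-1/2}e_{\tilde Y}(\phi)+\nu\le Cm^{-1/2}\big[e_{Y_1^{+z}}(\phi)+e_{Y_2^{+z}}(\phi)\big]+\nu.$$

**(iii) The main term.** We have $\phi-gP'\phi=(1-g)\phi+g(1-P')\phi$. Since $0\le g\le1$, convexity of the squared norm in each eigenspace of $g$ gives

$$\|\phi-gP'\phi\|^2\le\langle\phi,(1-g)\phi\rangle+\|(1-P')\phi\|^2=\frac1m\sum_{i=1}^me_{Y_1^{+iv}}(\phi)^2+e_{Y_2^{+v}}(\phi)^2.$$

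By (S6), this is at most $e_{Y_1^{+z}}(\phi)^2+e_{Y_2^{+z}}(\phi)^2+\nu$. The lemma follows from $e_Y(\phi)\le\|\phi-gP'\phi\|+\|Q_YgP'\phi\|$. ∎

## S5. Rigorous guarantee for the parent Hamiltonian

*Proof of Theorem 1.* **(i) Doubling the scale.** Write $\Box_r(x)=x+[-r,r]^2$. Take a large integer $r_0$, to be fixed in step (iv). Until then, $C$ and $\nu$ do not depend on $r_0$. Define

$$r_{k+1}=2r_k-8z(r_k).$$

Since $z(r)=O(r^{1-\tau})$, we have $\frac32r_k\le r_{k+1}\le2r_k$ and $2^k\le Cr_k$.

Let $P_{k,x}=1-Q_{k,x}$ be the test of $\Box_{r_k}(x)$ at scale $r_k$. Let $N_k(x)$ consist of the four points $x+\frac12(\pm r_{k+1},\pm r_{k+1})$.

Work at scale $R=r_k$. The square $Y=\Box_{r_{k+1}+z}(x)$ contains the support of $Q_{k+1,x}$, so $\|Q_{k+1,x}P_Y\|\le\nu$ by (S4). Apply Lemma 4 to $Y$ with a central vertical cut. Then apply it to both enlarged halves with a central horizontal cut. Each of the four resulting rectangles lies in $\Box_{r_k-z}(y)$ for the corresponding $y\in N_k(x)$. By (S6) and homogeneity, every vector $\phi$ satisfies

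$$\|Q_{k+1,x}\phi\|\le(1+Cr_k^{-\tau/2})\Big[\sum_{y\in N_k(x)}\|Q_{k,y}\phi\|^2\Big]^{1/2}+\nu(r_k)\|\phi\|.\tag{S12}$$

**(ii) Exact annihilators.** Fix $x$ and put $G_{k,l}=Q_{k,x}Q_{k+1,x}\cdots Q_{l,x}$. This contraction is supported in $\Box_{r_l+t(r_l)}(x)\subseteq\Box_{r_{l+1}}(x)$, and $\omega(G_{k,l}^\dagger G_{k,l})\le\omega(Q_{l,x})\le\nu(r_l)$. By (S4),

$$\|G_{k,l}-G_{k,l+1}\|=\|G_{k,l}P_{l+1,x}\|\le\nu(r_l).$$

Thus $G_{k,l}$ converges in norm, as $l\to\infty$, to a contraction $\hat Q_{k,x}$ with

$$\|\hat Q_{k,x}-G_{k,l}\|\le\nu(r_l),\qquad\omega(\hat Q_{k,x}^\dagger\hat Q_{k,x})=0,\qquad\hat Q_{k,x}=Q_{k,x}\hat Q_{k+1,x}.$$

Define $h_x=\hat Q_{0,x}^\dagger\hat Q_{0,x}$. Once $r_0$ is fixed, this operator satisfies (a).

**(iii) A recursion without additive error.** Let $y\in N_k(x)$ and $l\ge k+2$. The product $Q_{k,y}\cdots Q_{l-2,y}$ is supported in $\Box_{r_l}(x)$. Step (ii) and (S4) therefore give $\|\hat Q_{k,y}P_{l,x}\|\le\nu(r_l)$.

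In particular, $\hat Q_{k,y}\hat Q_{l,x}\to\hat Q_{k,y}$ as $l\to\infty$. Since $\hat Q_{l+1,x}-\hat Q_{l,x}=P_{l,x}\hat Q_{l+1,x}$, telescoping gives

$$\hat Q_{k,y}=\hat Q_{k,y}\hat Q_{k+2,x}+\sum_{l\ge k+2}\hat Q_{k,y}P_{l,x}\hat Q_{l+1,x}.$$

Represent the state $\sigma$ by a unit vector $\phi$, and put $\phi'=\hat Q_{k+2,x}\phi$. The last identity and $\|Q_{k,y}-\hat Q_{k,y}\|\le\nu(r_k)$ imply

$$\|Q_{k,y}\phi'\|\le\|\hat Q_{k,y}\phi\|+\sum_{l\ge k+2}\nu(r_l)\|\hat Q_{l,x}\phi\|.$$

Also $Q_{k+1,x}\phi'=\hat Q_{k+1,x}\phi$. Write $u_k(x)=\|\hat Q_{k,x}\phi\|^2\in[0,1]$, so that $u_0(x)=\sigma(h_x)$. Applying (S12) to $\phi'$ gives

$$u_{k+1}(x)^{1/2}\le(1+Cr_k^{-\tau/2})\Big[\sum_{y\in N_k(x)}u_k(y)\Big]^{1/2}+\sum_{l\ge k+2}\nu(r_l)\,u_l(x)^{1/2}.$$

Square this using $(a+b)^2\le(1+r_k^{-1})a^2+(1+r_k)b^2$ and the Cauchy–Schwarz inequality. For suitable $0\le\lambda_l\le\nu(r_l)$, we obtain

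$$u_{k+1}(x)\le(1+Cr_k^{-\tau/2})\sum_{y\in N_k(x)}u_k(y)+\tilde u(x),\qquad\tilde u=u_0+\sum_{l\ge2}\lambda_lu_l.\tag{S13}$$

**(iv) Summing over scales.** Unrolling (S13) gives $u_k\le c_k*\tilde u$, where $*$ is convolution on $\mathbb Z^2$. The kernel $c_k$ is nonnegative, independent of $\sigma$, and supported within distance $\sum_{j<k}r_j\le2r_k$ of the origin. Its mass satisfies $\|c_0\|_1=1$ and

$$\|c_{k+1}\|_1\le4(1+Cr_k^{-\tau/2})\|c_k\|_1+1.$$

Because $\sum_kr_k^{-\tau/2}\le C$, it follows that $\|c_k\|_1\le C4^k\le Cr_k^2$.

Substituting into the definition of $\tilde u$ gives $\tilde u\le u_0+\mu*\tilde u$, with $\mu=\sum_{l\ge2}\lambda_lc_l$. Now fix $r_0$ so large that $\|\mu\|_1\le1/2$. Since $\tilde u$ is bounded, iteration yields

$$u_k\le c_k*\mathcal K*u_0,\qquad\mathcal K=\sum_{j\ge0}\mu^{*j},\qquad\|\mathcal K\|_1\le2.\tag{S14}$$

The mass of $\mathcal K$ beyond distance $L$ decays rapidly in $L$. The terms with $j>\sqrt L$ have total mass $O(2^{-\sqrt L})$. In each remaining term, one convolution factor must have displacement greater than $\sqrt L$, and $\mu$ has rapidly decaying tails.

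**(v) Proof of (b).** Bounded values of $L$ are covered by enlarging $\nu$, so let $L\ge r_0$. Choose $k$ with $L\le r_k\le2L$. For every $x\in A$ we have $A\subseteq\Box_{r_k}(x)$. Hence (S5) and step (ii) give

$$\|\sigma_A-\omega_A\|_1^2\le Cu_k(x)+\nu(L).$$

Average over the $L^2$ points $x\in A$ and apply (S14). Each $u_0(y)$ receives a coefficient at most $C\|c_k*\mathcal K\|_1/L^2\le C$. Since $c_k$ is supported within distance $4L$, the points $y\notin A^{+5L}$ receive total weight at most $\nu(L)$. This proves (1).

**(vi) Proof of (c).** If $\sigma(h_x)=0$ for all $x$, letting $A$ grow in (1) gives $\sigma=\omega$.

Next let $O$ be local with $\omega(O)=0$ and $\omega(O^\dagger O)=1$, and put $\sigma=\omega(O^\dagger\,\cdot\,O)$. As $k\to\infty$, Lemma 2 gives $\omega(P_{k,0})\to1$ and

$$\sigma(P_{k,0})^{1/2}\le\|P_{k,0}OP_{k,0}\|+\|O\|\,\omega(Q_{k,0})^{1/2}\to0.$$

Thus $\|\sigma_A-\omega_A\|_1\to2$ as $A$ increases to $\mathbb Z^2$, and (1) gives $4\le C\sum_x\sigma(h_x)$. Since $h_x\ge0$ and $\omega(h_x)=0$, we have $\omega(O^\dagger Oh_x)=0$. Therefore $\sum_x\sigma(h_x)=\omega(O^\dagger[H,O])$, which proves (2).

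**(vii) Proof of (d).** Choose $r_0$ also so that $t(r_0)\ge t_0$. All tests then have $\eta=0$, so $G_{k,l}P_{l+1,x}=0$ and $\hat Q_{k,x}=Q_{k,x}$. Hence $h=Q_{0,0}$ is a projector supported on $B=\Box_{r_1}(0)$. As $\omega(h)=0$, it is dominated by the projector onto $\ker\omega_B$. Replacing $h$ by that projector preserves (a)–(c). ∎

## S6. Rigorous guarantee for tomography

*Proof of Theorem 2.* Let $n=L^2$, and let $B$ be a $\zeta\times\zeta$ square. Apply Hoeffding's inequality to the shadow estimate of each Pauli string on $B$ [2]. It shows that $e^{O(\zeta^2)}\log(2/\delta)/\epsilon_0^2$ independent shots on $\omega_B$ estimate it within $\epsilon_0$ in trace norm, with probability at least $1-\delta$.

The learner chooses any $\sigma\in\mathcal C$ whose marginal on $B$ is within $\epsilon_0$ of this estimate, and outputs $\sigma_A$. On the success event, $\omega$ itself is an allowed choice, and every choice satisfies $\|\sigma_B-\omega_B\|_1\le2\epsilon_0$.

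**(i) Zero correlation length.** Take $h=Q_{0,0}$ as in step (vii) above, and let $L\ge r_0$. Since $\sigma$ is translationally symmetric, $u_0$ is constant. Equations (S14) and (S5), with $\eta=0$, give

$$\|\sigma_A-\omega_A\|_1\le CL\,\sigma(h)^{1/2}.$$

Let $P'$ be the test of $\Box_{r_1}(0)$ constructed for $\sigma$. Fix a constant $\zeta\ge\max(t_0,r_0)$ such that $B$ contains the support of $P'$. Then $\sigma(hP')=\sigma(h)$ and $\omega(hP')=0$, while (S4) for $\sigma$ gives $\|hP'\|\le\sigma(h)^{1/2}$. Hence $\sigma(h)^{1/2}\le\|\sigma_B-\omega_B\|_1$, and

$$\|\sigma_A-\omega_A\|_1\le C\sqrt n\,\|\sigma_B-\omega_B\|_1.$$

It suffices to take $\epsilon_0=\epsilon/(2C\sqrt n)$, which requires $O(n\log(2/\delta)/\epsilon^2)$ shots on $\omega_B$.

If $L\ge2\zeta$, the window contains at least $n/(16\zeta^2)$ translates of $B$ separated by gaps of width $\zeta$. By (3), their joint state is a product. Each copy of $\omega_A$ thus supplies $\Omega(n)$ independent shots, which proves (a). If $L<2\zeta$, estimate $\omega_A$ directly.

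**(ii) General decay.** Theorem 1(a) gives $\sigma(h)\le2\epsilon_0+\nu(\zeta)$. By (1),

$$\|\sigma_A-\omega_A\|_1^2\le Cn\,[\epsilon_0+\nu(\zeta)]+\nu(L).$$

Take $\epsilon_0=\epsilon^2/(3Cn)$, and let $\zeta$ be the least integer with $\nu(\zeta)\le\epsilon_0$. For large $n$, the square $B$ fits in the window and the error is at most $\epsilon$. In general $\zeta=n^{o(1)}$, and $\zeta=\mathrm{polylog}\,n$ for stretched-exponential $f$. This proves (b). ∎

## S7. Failure without translation symmetry

*Proof of Proposition 1.* We use the triangular color code [24], with the honeycomb lattice drawn in $\mathbb Z^2$ as a brick wall. A patch of side $\ell$ has an odd number of qubits, encodes one qubit, and has distance $\Omega(\ell)$. Its $X$-type and $Z$-type stabilizers are both given by the binary code $K$ generated by the faces. All words of $K$ have even weight, and $K^\perp=K\cup(\mathbf 1+K)$. Consequently, any two words of $\mathbf 1+K$ have odd overlap.

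**(i) Every code state has zero correlation length.** Let $O_A$ and $O_E$ be Pauli strings on disjoint sets $A$ and $E$ such that no face meets both.

If one string anticommutes with a face stabilizer, so does the product. Then $\langle O_AO_E\rangle$ and $\langle O_A\rangle\langle O_E\rangle$ both vanish.

Otherwise both strings are logical operators. They cannot both be nontrivial, since $A$ and $E$ would then support disjoint words of $\mathbf 1+K$. One of them therefore acts as a scalar on the code, and the expectation value factorizes. In both cases the state on $AE$ is a product.

**(ii) Local data miss the logical qubits.** Place disjoint patches of unbounded size in $\mathbb Z^2$, each in the logical state $|\bar0\rangle$, and put all other qubits in $|0\rangle$. The resulting state $\omega$ is a product of pure states on finite blocks. By step (i), $J(A,t)=0$ whenever $t$ is at least the diameter of a face.

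Let $O$ be the logical $X$ operator of a patch of side $\ell$, and put $\sigma=\omega(O^\dagger\,\cdot\,O)$. The two states are orthogonal on that patch. By the distance bound, they agree on every square of side at most $c\sqrt\ell$, for a constant $c>0$. This proves (a).

Finally, let $H=\sum_xh_x$ have uniformly bounded, uniformly almost local terms. Then $|\sigma(h_x)-\omega(h_x)|$ decays rapidly in the larger of $\sqrt\ell$ and the distance from $x$ to the patch. Hence

$$\omega(O^\dagger[H,O])=\sum_x[\sigma(h_x)-\omega(h_x)]\to0\qquad(\ell\to\infty),$$

although $\omega(O)=0$ and $\omega(O^\dagger O)=1$. This proves (b). ∎
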